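# When do binomial counts give the same posterior as the latent probabilities? A sharp threshold for smooth mixing densities

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bernstein–Dirichlet process; binomial mixture; indirect observations; posterior contraction; posterior merging.

*MSC 2020:* Primary 62C10, 62G20; secondary 62G07.

*Abstract:* We determine when the posterior of a mixing density given $n$ binomial counts approaches the posterior given the unobserved success probabilities. The density ranges over a Legendre–Sobolev class of smoothness $s>1$, bounded away from zero and infinity, and the numbers of trials are arbitrary. There is a rate-optimal prior whose two posteriors merge in total variation, uniformly over the class, if and only if an explicit design index $\Lambda_n$ tends to zero. With $N$ trials per unit, the condition is $N/n^{3/(2s+1)}\to\infty$, which is more than optimal estimation requires. If $\Lambda_n\to\infty$, the worst-case distance between the posteriors tends to one for every rate-optimal prior. One fixed prior attains the threshold for all $s>1$. A Bernstein–Dirichlet prior with a root-exponential tail on its order, and a base density bounded below, attains it up to logarithms. The threshold also holds, over cosine Sobolev classes, for Gaussian measurement error, Poisson counts and regular item response models.

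*Résumé :* Nous déterminons quand la loi a posteriori d'une densité de mélange, sachant $n$ comptages binomiaux, se rapproche de celle fondée sur les probabilités latentes. Considérons une classe de Legendre–Sobolev de régularité $s>1$, formée de densités encadrées par deux constantes positives, et $N$ essais par unité. Une loi a priori de vitesse optimale assurant ce rapprochement en variation totale, uniformément sur la classe, existe si et seulement si $N/n^{3/(2s+1)}\to\infty$. Le critère s'étend aux nombres d'essais inégaux.

## 1. INTRODUCTION

Consider $n$ independent units following the model
$$
\theta_i\sim p,\qquad y_i\mid\theta_i\sim\mathrm{Binom}(N_i,\theta_i),\qquad i=1,\dots,n, \tag{1}
$$
where $p$ is an unknown density on $[0,1]$, the $N_i$ are known, and only $\mathbf y=(y_1,\dots,y_n)$ is observed. Such data are a standard testing ground for empirical Bayes methods (Efron & Morris, 1975; Brown, 2008) and nonparametric Bayes methods (Berry & Christensen, 1979; Liu, 1996). A prior $\Pi$ on densities gives two posteriors. The analyst can compute $\Pi(\cdot\mid\mathbf y)$, but would prefer $\Pi(\cdot\mid\boldsymbol\theta)$, where $\boldsymbol\theta=(\theta_1,\dots,\theta_n)$. If the two are close in total variation, then learning every $\theta_i$ exactly would change no posterior probability about $p$ appreciably.

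Zhang & Liu (2012) studied (1) with the Bernstein–Dirichlet process (BDP) prior of Petrone (1999). In simulations with smooth $p$, they found the two posteriors to be close once the $N_i$ exceeded about 30. Their first consistency theorem uses such a comparison, but it requires a common number of trials $N$ growing faster than $n^6$. They named random numbers of trials and general indirect observations as directions for further work. This raises the question of how many trials the agreement really needs, and whether a better prior could need fewer.

Later work on (1) has concentrated on estimation. Tian, Kong, & Valiant (2017) and Vinayak et al. (2019) obtained Wasserstein rates, and Lee, Baćak, & Kennedy (2025) analyzed kernel estimators under unequal trials. Lee & Kennedy (2026) found the pointwise minimax rate for an $s$-smooth density. They showed that the direct-data rate $n^{-s/(2s+1)}$ is reached when $N$ is of order $n^{2/(2s+1)}$. Equality of rates does not say whether two posteriors agree. Our question is closer to Le Cam's (1974) notion of insufficiency, although we also evaluate a given prior under each fixed $p$.

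For positive bounded densities of smoothness $s>1$, we show that the threshold is $n^{3/(2s+1)}$, and we give the corresponding necessary and sufficient condition for arbitrary $N_i$. Necessity holds for every rate-optimal prior, including priors that depend on $n$. It holds even if $\Pi(\cdot\mid\mathbf y)$ is replaced by any other function of the counts.

The necessity proof draws on fingerprinting and score arguments from differential privacy (Bun, Ullman, & Vadhan, 2018; Cai, Wang, & Zhang, 2023). Related conflicts between accuracy and stability arise in the study of replicability across independent samples (Bun et al., 2023; Hopkins et al., 2024). Here the two data sets are strongly dependent. The main new device is a statistic that has conditional mean zero given the counts and reproduces the score given the latent probabilities.

Section 2 defines merging and the design index. Section 3 states the results for general priors, and Section 4 treats the BDP. Section 5 covers other measurement models, and Section 6 lists what remains open. Proofs are in the Appendix.

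## 2. POSTERIORS GIVEN DIRECT AND INDIRECT DATA

Write $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$, and let $K(P,Q)$ be the Kullback–Leibler divergence. The notation $a_n\ll b_n$ means $a_n/b_n\to0$. The $N_i$ are nonnegative integers that may depend on $n$, and $E_p$ is expectation under (1).

Let $\phi_0=1,\phi_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. Put $h_j=\int h\phi_j$, and let $Q_m$ be the orthogonal projection onto $\mathcal V_m=\mathrm{span}(\phi_0,\dots,\phi_m)$. For fixed $s>0$, $R>0$ and $B>1$, define
$$
\mathcal P_s=\Big\{p:\ \int p=1,\quad B^{-1}\le p\le B,\quad \sum_{j\ge1}j^{2s}p_j^2\le R^2\Big\}.
$$
This class is complete under the norm $\|h\|_*=\|h\|_\infty+(\sum j^{2s}h_j^2)^{1/2}$. The operator $\mathcal Lh=-\{\theta(1-\theta)h'\}'$ satisfies $\mathcal L\phi_j=j(j+1)\phi_j$. Hence, for example, every positive density with a bounded second derivative lies in $\mathcal P_2$ for suitable $R$ and $B$.

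**Definition 1.** *A procedure is a sequence of Markov kernels $A_n(\cdot\mid\boldsymbol\theta)$ into $L_1[0,1]$ that are invariant under permutations of $\boldsymbol\theta$. It has rate $\rho_n$ if*
$$
\lim_{H\to\infty}\limsup_{n\to\infty}\sup_{p\in\mathcal P_s}E_pA_n(f:\|f-p\|_1>H\rho_n\mid\boldsymbol\theta)=0,
$$
*and it is rate-optimal if it has the minimax rate $n^{-s/(2s+1)}$. It is reproducible if there are Markov kernels $A_n'(\cdot\mid\mathbf y)$ for which*
$$
\Delta_n(p)=E_p\mathrm{TV}\{A_n(\cdot\mid\boldsymbol\theta),A_n'(\cdot\mid\mathbf y)\}
$$
*tends to zero uniformly on $\mathcal P_s$.*

Every sequence of priors $\Pi_n$ defines a procedure $A_n=\Pi_n(\cdot\mid\boldsymbol\theta)$, and we call the priors rate-optimal if this procedure is. We say that their posteriors *merge* if $\sup_p\Delta_n(p)\to0$ with $A_n'=\Pi_n(\cdot\mid\mathbf y)$.

The design enters through
$$
\varepsilon(x)=\frac1n\sum_{i=1}^n\min\Big(1,\frac{x^2}{N_i+1}\Big),\qquad J=n^{1/(2s+1)},\qquad \Lambda_n=J\,\varepsilon(J). \tag{2}
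$$
Roughly, $\varepsilon(j)$ is the fraction of information about $p_j$ that binomial sampling destroys, and $J$ is the number of coefficients that an optimal procedure must learn. We often use that $\varepsilon(x)\le\varepsilon(tx)\le t^2\varepsilon(x)$ for $t\ge1$.

The two posteriors are linked by a simple inequality. Let $f(\theta_i\mid y_i)$ be the conditional density of $\theta_i$ when the mixing density is $f$. For $p\in\mathcal P_s$, Bayes' formula gives
$$
\Pi(df\mid\boldsymbol\theta)\propto S_f\,\Pi(df\mid\mathbf y),\qquad S_f=\prod_{i=1}^n\frac{f(\theta_i\mid y_i)}{p(\theta_i\mid y_i)}.
$$
Normalizing a finite measure at most doubles its $L_1$ distance from a probability measure. The total variation distance between the posteriors is therefore at most $\int|S_f-1|\,\Pi(df\mid\mathbf y)$. Under $p$ and given $\mathbf y$, the factors of $S_f$ are independent, with mean one and variances
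$$
V_i(f)=\mathrm{Var}_p(f/p\mid y_i)\big/\{E_p(f/p\mid y_i)\}^2 .
$$
It follows that
$$
E_p\big[\mathrm{TV}\{\Pi(\cdot\mid\boldsymbol\theta),\Pi(\cdot\mid\mathbf y)\}\mid\mathbf y\big]\le\int\min\Big\{2,\big(e^{\sum_iV_i(f)}-1\big)^{1/2}\Big\}\,\Pi(df\mid\mathbf y). \tag{3}
$$

## 3. POSTERIOR MERGING FOR GENERAL PRIORS

### 3.1. The Threshold

Take independent variables $k,\alpha,G_1,G_2,\dots$, where $P(k=l)=2^{-l}$ for $l\ge1$, $\alpha$ is standard exponential, and the $G_j$ are standard normal. Let $\Pi^*$ be the law of
$$
f=1+\sum_{j=1}^kj^{-\alpha-1/2}G_j\phi_j,
$$
conditioned on $f>0$. Placing a hyperprior on the decay exponent follows Knapik et al. (2016). The prior $\Pi^*$ does not depend on $n$, the $N_i$, $s$, $R$ or $B$.

**Theorem 1.** *Suppose that $s>1$. Then $\Pi^*$ is rate-optimal, and for arbitrary numbers of trials the following are equivalent:*

*(a) $\Lambda_n\to0$;*

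*(b) the posteriors of $\Pi^*$ merge;*

*(c) the posteriors of some rate-optimal sequence of priors merge;*

*(d) some rate-optimal procedure is reproducible.*

*If $\Lambda_n\to\infty$, then every rate-optimal sequence of priors satisfies*
$$
\sup_{p\in\mathcal P_s}E_p\mathrm{TV}\{\Pi_n(\cdot\mid\boldsymbol\theta),\Pi_n(\cdot\mid\mathbf y)\}\to1. \tag{4}
$$

With $N_i=N$, Condition (a) reads $N\gg n^{3/(2s+1)}$. For twice differentiable densities this is $N\gg n^{3/5}$. In the range
$$
n^{2/(2s+1)}\ll N\ll n^{3/(2s+1)},
$$
both posteriors of $\Pi^*$ contract at the optimal rate by Theorem 3 below, and yet (4) holds.

For unequal trials, Condition (a) tolerates $o(n^{2s/(2s+1)})$ units with arbitrarily few trials, provided the other units have enough. If the $N_i$ are random and independent of $\boldsymbol\theta$, the posteriors of $\Pi^*$ merge if and only if $\Lambda_n\to0$ in probability (Section A.4).

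### 3.2. The Loss of Accuracy below the Threshold

The necessity in Theorem 1 is one case of a bound that applies at slower rates too, and for every smoothness.

**Theorem 2.** *Suppose that (i) $s>0$, and (ii) $n^{-s/(2s+1)}\le\rho_n\to0$. Put*
$$
\kappa_n=n^{-1}\rho_n^{-2-2/s}\,\varepsilon(\rho_n^{-1/s}).
$$

*(a) If a reproducible procedure has rate $\rho_n$, then $\kappa_n\to0$.*

*(b) If $\kappa_n\to\infty$, then $\sup_{p\in\mathcal P_s}\Delta_n(p)\to1$ for every procedure $A_n$ with rate $\rho_n$ and all kernels $A_n'$. Moreover, $\limsup_n\Delta_n(p)=1$ for all $p$ in a dense $G_\delta$ subset of $(\mathcal P_s,\|\cdot\|_*)$.*

*(c) If $\kappa_n\to0$ and, for some $c>0$, at least $cn$ of the $N_i$ exceed $c\rho_n^{-2/s}$, then some reproducible procedure has rate $\rho_n$.*

At the minimax rate, $\kappa_n=\Lambda_n$. Part (b) shows that the failure occurs, along a subsequence, at a topologically typical fixed density. For equal trials with $n^{1/(s+1)}\le N\le n^{3/(2s+1)}$, parts (a) and (c) show that a rate satisfying (ii) is attained by a reproducible procedure exactly when
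$$
\rho_n\gg(nN)^{-s/(2s+4)}.
$$
The procedure in (c) is a series estimator with added Gaussian noise, a familiar device in privacy and replicability. We do not claim that it is a posterior.

### 3.3. Sufficient Conditions

The next theorem gives merging under prior mass and sieve conditions of the type introduced by Ghosal, Ghosh, & van der Vaart (2000). It needs no normal approximation to either posterior.

**Theorem 3.** *Let $s>1$, let $t_n\to\infty$, let $m_n\to\infty$ be integers, and put $\rho_n^2=(t_n+m_n)/n+m_n^{-2s}$. Suppose that*

*(i) $m_n^2\rho_n^2\log n\to0$;*

*(ii) for some $C_0$, all large $n$ and all $p\in\mathcal P_s$,*
$$
\Pi_n\{f:\ f\ge1/(2B),\ n\|f-p\|_2^2\le C_0t_n\}\ge e^{-C_0t_n};
$$

*(iii) for each $z>0$ there is an integer $r\ge1$ such that, for all large $n$,*
$$
\Pi_n\{f:\|f-Q_{rm_n}f\|_\infty>1/n\}\le e^{-zt_n}.
$$

*Then $\Pi_n(\cdot\mid\boldsymbol\theta)$ has rate $\rho_n$. If $\varepsilon(m_n)\to0$, then $\Pi_n(\cdot\mid\mathbf y)$ contracts at the same rate. If $n\rho_n^2\,\varepsilon(m_n)\to0$, the posteriors merge.*

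### 3.4. The Information Lost by Counting

When $p$ is itself drawn from a prior on $\mathcal P_s$, no further condition on that prior is needed.

**Theorem 4.** *Suppose that $s>1$. There are positive constants $c,C,n_0$, depending only on $s,R,B$, such that for $n\ge n_0$ and all $N_1,\dots,N_n$,*
$$
c\Lambda_n\le\sup_{\Pi:\,\Pi(\mathcal P_s)=1}\int E_pK\{\Pi(\cdot\mid\boldsymbol\theta),\Pi(\cdot\mid\mathbf y)\}\,\Pi(dp)\le C\Lambda_n .
$$

The integral is the conditional mutual information $I(p;\boldsymbol\theta\mid\mathbf y)$. Thus, up to constants, $\Lambda_n$ is the most that a Bayesian could expect to learn about $p$ from unlimited further trials on the same units.

## 4. POSTERIOR MERGING FOR THE BDP

Under the prior $BD(\eta,MF_0)$, an order $k$ is drawn from $\eta$, and
$$
f(\theta)=\sum_{l=1}^kW_l\,\beta(\theta;l,k+1-l).
$$
Here $\beta$ is the beta density, and $(W_l)$ is Dirichlet with parameters $M\{F_0(l/k)-F_0((l-1)/k)\}$.

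**Theorem 5.** *Suppose that (i) $s>1$; (ii) $M>0$ is fixed and $F_0$ has a density bounded away from zero; and (iii) $\exp(-C_1k^\gamma)\le\eta(k)\le C_1\exp(-c_1k^\gamma)$ for some $\gamma\ge1/2$ and positive $c_1,C_1$. Put $J_\gamma=n^{1/(2s+2\gamma)}$. Then the BDP posterior given $\boldsymbol\theta$ has rate $J_\gamma^{-s}(\log n)^{3/2}$, and the posteriors merge if*
$$
J_\gamma^{2\gamma}\,\varepsilon(J_\gamma)(\log n)^9\to0 .
$$
*For $\gamma=1/2$, they merge if $\Lambda_n(\log n)^9\to0$, and (4) holds if $\Lambda_n/(\log n)^9\to\infty$.*

With equal trials, $N\gg n^{(1+\gamma)/(s+\gamma)}(\log n)^9$ suffices. This is of smaller order than $n$ for every $\gamma\ge1/2$. For $\gamma=1/2$, the exponent is the best possible for a rate-optimal or logarithmically suboptimal prior, by Theorem 2.

The proof also shows that draws from the posterior given $\mathbf y$ converge uniformly to $p$, in probability, when $N\gg n^{1/(s+\gamma)}(\log n)^6$. Kullback–Leibler consistency, which Zhang & Liu (2012) expected to fail when $N$ is much smaller than $n$, therefore holds in this range.

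The direct-data rates of Ghosal (2001) and Kruijer & van der Vaart (2008) are too slow to locate the threshold. To verify Condition (ii) of Theorem 3, we instead correct the mixing weights for smoothing bias, in the spirit of Rousseau (2010). We then thin them by moment matching, as in Ghosal & van der Vaart (2001).

## 5. OTHER MEASUREMENT MODELS

Replace the binomial law in (1) by known densities $b_i(y\mid\theta)$, positive for $0<\theta<1$, and let $N_i\ge1$ measure the precision of the $i$th observation. Define $\mathcal P_s$, $Q_m$ and $\Pi^*$ using the cosine basis $\phi_j(\theta)=\sqrt2\cos(\pi j\theta)$, $j\ge1$. For $s>3/2$, this class carries the usual Neumann boundary conditions.

**Theorem 6.** *Suppose that, for a constant $C_1$ and all $i$ and $n$,*

*(i) $\mathrm{TV}\{b_i(\cdot\mid\theta),b_i(\cdot\mid\theta')\}\le C_1N_i^{1/2}|\theta-\theta'|$ for $\theta,\theta'\in[1/4,3/4]$;*

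*(ii) some estimator $\hat\theta_i(y_i)\in[0,1]$ satisfies $\sup_\theta E_\theta|\hat\theta_i-\theta|^3\le C_1N_i^{-3/2}$.*

*Then Theorems 1, 2(a), 2(b), 3 and 4 remain valid, with constants that may also depend on $C_1$.*

The conditions hold for $y_i\sim N(\theta_i,1/N_i)$ and for $y_i\sim\mathrm{Poisson}(N_i\theta_i)$. They also hold for $N_i$ conditionally independent binary items whose known response curves stay in a fixed compact subset of $(0,1)$ and have slopes between two positive constants. In Gaussian deconvolution with a common error variance, the threshold requires that variance to be $o(n^{-3/(2s+1)})$.

## 6. DISCUSSION

Recovering the latent-data posterior requires polynomially more trials than recovering the latent-data rate. For $s>1$, no rate-optimal prior avoids this requirement, and one fixed prior meets it exactly. The results concern the posterior of the whole density. Posteriors of individual functionals may agree with fewer trials.

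Three questions remain open. For $s\le1$, Theorem 2 gives the threshold for general procedures, but we have not shown that a posterior attains it. Below the threshold, we do not know whether posteriors attain the rates in Theorem 2(c). Finally, the logarithmic gap in Theorem 5 is unresolved, and we do not claim that its sufficient condition is sharp for $\gamma>1/2$.

## APPENDIX

The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, the $N_i$ or $p\in\mathcal P_s$.

### A.1. Preliminary bounds

Given $y_i$, draw $X_i$ from the conditional law of $\theta_i$ under the uniform mixing density, namely $\mathrm{Beta}(y_i+1,N_i-y_i+1)$. If $\theta_i$ has density $f$, then $X_i$ has density $\mathcal M_{N_i}f$, where $\mathcal M_N$ is the Bernstein–Durrmeyer operator. It is a self-adjoint Markov operator, and hence a contraction on $L_2$ and $L_\infty$.

Derriennic (1981) showed that $\mathcal M_N\phi_j=\lambda_{j,N}\phi_j$, where $\lambda_{j,N}=\prod_{l=1}^j(N+1-l)/(N+1+l)$ for $j\le N$, and $\lambda_{j,N}=0$ otherwise. Since $1-2x\le(1-x)/(1+x)\le e^{-2x}$ on $[0,1]$,
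$$
1-\frac{j(j+1)}{N+1}\le\lambda_{j,N}\le\exp\Big\{-\frac{j(j+1)}{N+1}\Big\}. \tag{A1}
$$

Let the subscript 1 denote the uniform mixing density, and put
$$
\mathcal E_i(h)=E_1\mathrm{Var}_1\{h(\theta_i)\mid y_i\}=\langle h,h-\mathcal M_{N_i}h\rangle .
$$
Conditional means minimize squared error, so $E_g\mathrm{Var}_g(h\mid y_i)\le B\mathcal E_i(h)$ for $g\in\mathcal P_s$.

For bounded, locally absolutely continuous $h$, let
$$
\mathcal D(h)=\int\theta(1-\theta)h'(\theta)^2d\theta=\sum_jj(j+1)h_j^2 .
$$
By (A1), $\mathcal E_i(h)\le\min\{\|h\|_2^2,\mathcal D(h)/(N_i+1)\}$. Thus, for every $m\ge1$,
$$
\sum_i\mathcal E_i(h)\le n\varepsilon(m)\{\|h\|_2^2+m^{-2}\mathcal D(h)\}. \tag{A2}
$$

We have $|\phi_j|\le(2j+1)^{1/2}$. Therefore every $h\in\mathcal V_m$ satisfies
$$
\|h\|_\infty\le(m+1)\|h\|_2,\qquad \mathcal D(h)\le Cm^2\|h\|_2^2. \tag{A3}
$$
For $s>1$ and $p\in\mathcal P_s$, the remainder $p^>=p-Q_mp$ satisfies
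$$
\|p^>\|_2\le Rm^{-s},\qquad\|p^>\|_\infty\le Cm^{1-s},\qquad\mathcal D(p^>)\le Cm^{2-2s}. \tag{A4}
$$

**Lemma 1.** *If $s>1$, $p,g\in\mathcal P_s$ and $h\in\mathcal V_m$, then*
$$
\sum_i\mathcal E_i(h/g)\le Cn\varepsilon(m)\|h\|_2^2,\qquad\sum_i\mathcal E_i(p^>/g)\le Cn\varepsilon(m)m^{-2s}.
$$

*Proof.* Bernstein's inequality for polynomials and (A4) give
$$
\{\theta(1-\theta)\}^{1/2}|(Q_mg)'(\theta)|\le m\|Q_mg\|_\infty\le Cm .
$$
Write $g'=(Q_mg)'+(g^>)'$ in the quotient rule. For $u=h$ or $u=p^>$, this gives
$$
\mathcal D(u/g)\le C\{\mathcal D(u)+m^2\|u\|_2^2+m^{2-2s}\|u\|_\infty^2\}.
$$
The right side is at most $Cm^2\|h\|_2^2$ in the first case, by (A3). It is at most $Cm^{2-2s}$ in the second, by (A4). Now apply (A2). ■

For a set $G$ of at least $n/3$ units, put
$$
\mathcal M_G=|G|^{-1}\sum_{i\in G}\mathcal M_{N_i},\qquad\hat q_G=\sum_{j=0}^m\Big\{|G|^{-1}\sum_{i\in G}\phi_j(X_i)\Big\}\phi_j .
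$$
Then $E_f\hat q_G=Q_m\mathcal M_Gf$. By (A2), (A3) and $\mathcal M_{N_i}p\le B$, there is a constant $c_*>0$ such that $\varepsilon(m)\le c_*$ implies
$$
\langle h,\mathcal M_Gh\rangle\ge\tfrac12\|h\|_2^2\quad(h\in\mathcal V_m),\qquad E_p\|\hat q_G-E_p\hat q_G\|_2^2\le3Bm/n. \tag{A5}
$$

### A.2. Proof of Theorem 2

*Step 1: a local family.* Fix a density $p^0=(1-\tau)p+\tau$, with $p\in\mathcal P_s$ and $0<\tau\le1$. For $H\ge1$, put
$$
a=H\rho_n,\qquad d=\lfloor(H^2\rho_n)^{-1/s}\rfloor,\qquad w_i=\min\{1,d^2/(N_i+1)\},\qquad\varepsilon=\varepsilon(d).
$$
The number $H$ will be a large constant, or will grow so slowly that $d\to\infty$. Condition (ii) gives $d\le J$ and $d\le n\rho_n^2$. Hence
$$
\frac1{d\varepsilon}\le\Gamma:=\frac{a^2n}{d^2\varepsilon}\le\frac{16H^{2+8/s}}{\kappa_n}. \tag{A6}
$$

Divide $[1/4,3/4)$ into $d$ cells of length $h=1/(2d)$. Fix a nonzero $C^\infty$ function $\chi$ with values in $[0,1]$ and compact support in $(0,1/2)$. On the cell $[x,x+h)$, put
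$$
\chi_x(\theta)=\chi\{(\theta-x)/h\},\qquad\zeta(\theta)=\chi_x(\theta)-\chi_x(\theta-h/2).
$$
Then $|\zeta|\le1$, and on each cell $\zeta$ has mean zero and mean square $v=2\int\chi^2$. For $\sigma\in[-1,1]^d$, let $p_\sigma=p^0+a\sigma_k\zeta$ on cell $k$, and let $p_\sigma=p^0$ elsewhere.

The function $g=p_\sigma-p^0$ is smooth and has $\|g^{(l)}\|_\infty\le C_lad^l$. For an integer $q\ge s/2$,
$$
\sum_jj^{2s}g_j^2\le d^{2s}\|g\|_2^2+d^{2s-4q}\|\mathcal L^qg\|_2^2\le Ca^2d^{2s}.
$$
Thus $\|p_\sigma-p^0\|_*\le C/H$. In particular, every $p_\sigma$ lies in $\mathcal P_s$ once $H$ is large enough, depending on $\tau$.

*Step 2: a lift of the score.* Let $b_i(y\mid\theta)$ be the binomial probability function. We construct functions $u_i$ such that, on each cell and for every $y$,
$$
|u_i|\le Cw_i^{-1/2},\qquad\sum_{y'}u_i(\theta,y')b_i(y'\mid\theta)=\zeta(\theta),\qquad\int_{\rm cell}u_i(\theta,y)b_i(y\mid\theta)\,d\theta=0. \tag{A7}
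$$
Take $r=\max\{1,\lceil N_i^{1/2}/d\rceil\}\le2w_i^{-1/2}$ and $\delta=h/(2r)$. If $\theta$ and $\theta+\delta$ lie in $[1/4,3/4]$, the corresponding binomial laws have divergence at most $16N_i\delta^2/3\le1/3$. By Pinsker's inequality,
$$
o_\theta(y)=\min\{b_i(y\mid\theta),b_i(y\mid\theta+\delta)\}
$$
has total mass at least $1/2$.

On the cell $[x,x+h)$, define
$$
\Phi(\theta)=\sum_{l=0}^{r-1}\chi_x(\theta-l\delta),\qquad F(\theta,y)=\frac{\Phi(\theta)\,o_\theta(y)}{\sum_{y'}o_\theta(y')},\qquad u_i(\theta,y)=\frac{F(\theta,y)-F(\theta-\delta,y)}{b_i(y\mid\theta)},
$$
with $F=0$ where $\Phi=0$. Both terms in the last numerator lie between $0$ and $2rb_i(y\mid\theta)$, which gives the bound in (A7). The first identity follows from $\Phi(\theta)-\Phi(\theta-\delta)=\zeta(\theta)$. The second holds because $\Phi$ is supported in $(x,x+h-\delta)$.

*Step 3: two conditional means.* Let the $\sigma_k$ be independent with density $\nu(t)=\cos^2(\pi t/2)$ on $[-1,1]$, as in the van Trees inequality (Gill & Levit, 1995). The function $\psi=-\nu'/\nu$ satisfies
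$$
t\psi(t)\ge0,\qquad E\{\sigma_k\psi(\sigma_k)\}=1,\qquad E\psi(\sigma_k)^2=\pi^2 .
$$
Generate $(\boldsymbol\theta,\mathbf y)$ from $p_\sigma$. Let $\ell$ record which cell, if any, contains each $\theta_i$. Cell probabilities do not depend on $\sigma$, so $\ell$ is independent of $\sigma$.

Let $I_k$ be the set of units in cell $k$, and let $n_k=|I_k|$. Define
$$
\omega_k=\frac1{n_k}\sum_{i\in I_k}w_i,\qquad Z_k=a\sum_{i\in I_k}\frac{w_iu_i(\theta_i,y_i)}{p_\sigma(\theta_i)},
$$
both being zero if $n_k=0$. By exchangeability of the $\theta_i$, $E(\omega_k\mid n_k)=\varepsilon$ when $n_k>0$. The units are independent given $(\sigma,\ell,\mathbf y)$, so (A7) gives
$$
E(Z_k\mid\sigma,\ell,\mathbf y)=0,\qquad E(Z_k^2\mid\sigma,\ell)\le Ca^2n_k\omega_k. \tag{A8}
$$

Let $\mathcal F$ be generated by $\ell$ and the order statistics of $\boldsymbol\theta$. Given $(\sigma,\mathcal F)$, the values in cell $k$ are assigned to the units of $I_k$ uniformly at random. Hence (A7) also gives
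$$
E(Z_k\mid\sigma,\mathcal F)=\omega_k\sum_{i\in I_k}\frac{a\zeta(\theta_i)}{p_\sigma(\theta_i)}=\omega_k\frac{\partial}{\partial\sigma_k}\log\prod_{i\in I_k}p_\sigma(\theta_i).
$$
Given $\mathcal F$, the density of $\sigma_k$ is proportional to $\nu(\sigma_k)\prod_{i\in I_k}p_\sigma(\theta_i)$, which vanishes at $\pm1$. Integration by parts yields
$$
E\{Z_k-\omega_k\psi(\sigma_k)\mid\mathcal F\}=0. \tag{A9}
$$
The pairs $(\sigma_k,Z_k)$ are independent across cells given $\mathcal F$.

*Step 4: a statistic that separates the two outputs.* Let $P$ be the joint law of $(\sigma,\boldsymbol\theta,\mathbf y,f)$ when $f\sim A_n(\cdot\mid\boldsymbol\theta)$, and let $P'$ be the joint law when $f\sim A_n'(\cdot\mid\mathbf y)$. Denote their expectations by $E$ and $E'$. Then
$$
\mathrm{TV}(P,P')=E\Delta_n(p_\sigma). \tag{A10}
$$

Let $\hat\sigma_k$ be $(avh)^{-1}\int_{\text{cell }k}(f-p^0)\zeta$, truncated to $[-1,1]$. Since $\sum_k|\hat\sigma_k-\sigma_k|\le\|f-p_\sigma\|_1/(avh)$,
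$$
e_n^2:=E\Big\{\frac1d\sum_k(\hat\sigma_k-\sigma_k)^2\Big\}\le\frac4{v\sqrt H}+4\sup_{p\in\mathcal P_s}E_pA_n(\|f-p\|_1>\sqrt H\rho_n\mid\boldsymbol\theta). \tag{A11}
$$
Consider
$$
T=\frac1{d\varepsilon}\sum_k\hat\sigma_kZ_k,\qquad T_1=\frac1{d\varepsilon}\sum_k\hat\sigma_k\omega_k\psi(\sigma_k),\qquad T_2=\frac1d\sum_{k:\,n_k>0}\hat\sigma_k\psi(\sigma_k).
$$

Under $P'$, the $Z_k$ remain independent and centred given $(\sigma,\ell,\mathbf y,f)$. Since $\sum_kn_k\omega_k\le n\varepsilon$, (A8) gives
$$
E'T=0,\qquad E'T^2\le C\Gamma. \tag{A12}
$$

Under $P$, permutation invariance makes $f$ independent of $(\sigma,\boldsymbol\theta,\mathbf y)$ given $\mathcal F$. Therefore (A8), (A9), $E\omega_k^2\le\varepsilon$ and (A6) imply
$$
E(T-T_1)=0,\qquad E(T-T_1)^2\le C\,\frac{a^2n\varepsilon+d\varepsilon}{(d\varepsilon)^2}\le C\Gamma .
$$

Next condition only on $\sigma$, $f$ and the order statistics. The units are then matched to the ordered values by a uniform permutation $\varpi$. For constants $x_i$, the sum $\sum_ix_iw_{\varpi(i)}$ has mean $\varepsilon\sum_ix_i$ and variance
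$$
\frac1{n-1}\sum_i(x_i-\bar x)^2\sum_i(w_i-\varepsilon)^2\le2\varepsilon\sum_ix_i^2 .
$$
Take $x_i=\hat\sigma_k\psi(\sigma_k)/n_k$ when the $i$th ordered value is in cell $k$, and $x_i=0$ when it is in no cell. This shows that $E(T_1-T_2)=0$ and $E(T_1-T_2)^2\le2\pi^2/(d\varepsilon)$. Consequently,
$$
E(T-T_2)=0,\qquad E(T-T_2)^2\le C\Gamma. \tag{A13}
$$

Finally, $P(n_k=0)\le e^{-n/(2Bd)}$. The Cauchy–Schwarz inequality and the moments of $\psi$ give
$$
ET_2^2\le\pi^2,\qquad E|T_2-1|\le\pi e_n+\pi d^{-1/2}+e^{-n/(2Bd)}. \tag{A14}
$$

*Step 5: parts (a) and (b).* For (a), take $p^0=1$. By (A11), we can fix $H$ so large that $\limsup e_n\le1/(4\pi)$. Then $ET\ge1/2$ for large $n$, and (A12)–(A14) give
$$
\tfrac14\le(ET-E'T)^2\le2\,\mathrm{TV}(P,P')\,(ET^2+E'T^2)\le C(1+\Gamma)\,\mathrm{TV}(P,P').
$$
By (A6) and (A10), for a constant $c_H>0$,
$$
E\Delta_n(p_\sigma)\ge c_H\min(1,\kappa_n). \tag{A15}
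$$
This proves (a).

For (b), take any $p^0$ as in Step 1, and let $H\to\infty$ so slowly that $d\to\infty$ and $\Gamma\to0$. Then $e_n\to0$. By (A12)–(A14), $T\to1$ in probability under $P$ and $T\to0$ in probability under $P'$. Hence $E\Delta_n(p_\sigma)\to1$, which proves the first assertion.

Each $\Delta_n$ is continuous in $p$, so the set $\bigcup_{n\ge l}\{p:\Delta_n(p)>1-1/l\}$ is open for every $l$. It is dense, because the densities $p^0$ are dense and $\sup_\sigma\|p_\sigma-p^0\|_*\to0$. Baire's theorem gives the second assertion.

*Step 6: part (c).* Put $m=\lfloor c'\rho_n^{-1/s}\rfloor$ and $\bar\lambda_j=n^{-1}\sum_i\lambda_{j,N_i}$. For a small enough $c'\in(0,1)$, the hypothesis and (A1) show that $\bar\lambda_j$ is bounded away from zero for $j\le m$. Also, $1-\bar\lambda_j\le2\varepsilon(m)$.

The statistics
$$
U_j=\frac1n\sum_i\phi_j(\theta_i),\qquad U_j'=\frac1{n\bar\lambda_j}\sum_iE_1\{\phi_j(\theta_i)\mid y_i\}
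$$
are both unbiased for $p_j$. Using independence and $p\le B$,
$$
E_p(U_j-U_j')^2\le\frac B{n^2}\sum_i\Big(1-\frac{2\lambda_{j,N_i}}{\bar\lambda_j}+\frac{\lambda_{j,N_i}}{\bar\lambda_j^2}\Big)=\frac Bn\Big(\frac1{\bar\lambda_j}-1\Big)\le\frac{C\varepsilon(m)}n .
$$

Let $A_n$ be the law of $1+\sum_{j=1}^m(U_j+\rho_nm^{-1/2}G_j)\phi_j$, with independent standard normal $G_j$. Define $A_n'$ in the same way from the $U_j'$. The mean squared $L_2$ error of $A_n$ is at most $Bm/n+\rho_n^2+R^2m^{-2s}\le C\rho_n^2$. Moreover,
$$
E_pK(A_n,A_n')=\frac m{2\rho_n^2}\sum_{j=1}^mE_p(U_j-U_j')^2\le C\kappa_n .
$$
Pinsker's inequality completes the proof. ■

### A.3. Proof of Theorem 3

*Contraction.* Assume that $\varepsilon(m_n)\to0$. The same argument covers direct data, with $X_i=\theta_i$ and $\mathcal M_G$ the identity. All bounds below are uniform in $p\in\mathcal P_s$.

Fix $\delta>0$, and let $L_f$ be the likelihood ratio of $\mathbf y$ under $f$ and $p$. On the set in Condition (ii), data processing gives
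$$
-E_p\log L_f\le nK(p,f)\le2Bn\|f-p\|_2^2\le Ct_n .
$$
Since $E_p(\log L_f)_+\le1$, also $E_p(\log L_f)_-\le Ct_n$. Jensen's and Markov's inequalities, with Condition (ii), provide a constant $z$ such that $\int L_f\,d\Pi_n\ge e^{-zt_n}$ with probability at least $1-\delta$.

Choose $r$ from Condition (iii) for $z+1$, and put $m=rm_n$. For a constant $H$, define
$$
\mathcal S=\{f:\|f-Q_mf\|_\infty\le1/n\},\qquad\mathcal G=\{f\in\mathcal S:\|f-p\|_2\le H\rho_n\}.
$$
Let $G$ contain all units, and put $W=\hat q_G-Q_m\mathcal M_Gp$. Consider the randomized test that rejects when $\|W\|_2>H\rho_n/16$. By (A5), its size is at most $Cr/H^2$.

Let $f\in\mathcal S\setminus\mathcal G$, and put $h=Q_m(f-p)$ and $x=\|h\|_2$. By (A4), $\|f-p-h\|_2\le C\rho_n$. For large $H$, therefore, $x\ge H\rho_n/2$ and $\|f-p-h\|_2\le x/8$. Then (A5) gives $E_f\langle W,h/x\rangle\ge3x/8$, whereas acceptance requires $\langle W,h/x\rangle\le x/8$.

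Up to a constant shift, $\langle W,h/x\rangle$ is the average of the independent variables $h(X_i)/x$. These are bounded by $m+1$, and their variances are at most $\|f\|_\infty\le C(1+mx)$. By Bernstein's exponential inequality and $m\rho_n\to0$, the acceptance probability under $f$ is at most
$$
\exp\{-cnx^2/(1+mx)\}\le\exp(-c'H^2n\rho_n^2)
$$
for large $n$, where $c'$ does not depend on $H$.

Choose $H$ so that the size is at most $\delta$ and $c'H^2\ge z+1$. Since $n\rho_n^2\ge t_n$, Fubini's theorem gives
$$
E_p\Pi_n(\mathcal G^c\mid\mathbf y)\le2\delta+e^{zt_n}\{\Pi_n(\mathcal S^c)+e^{-(z+1)t_n}\}=2\delta+o(1). \tag{A16}
$$
This proves both contraction statements. By (A3) and (A4), we also have
$$
\sup_{f\in\mathcal G}\|f-p\|_\infty\le(m+1)H\rho_n+n^{-1}+Cm^{1-s}\to0. \tag{A17}
$$

*Merging.* Assume that $n\rho_n^2\varepsilon(m_n)\to0$, which implies $\varepsilon(m_n)\to0$. By (A17), $f/p\ge1/2$ on $\mathcal G$ for large $n$. Hence $V_i(f)\le4\mathrm{Var}_p\{(f-p)/p\mid y_i\}$.

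Let $\Sigma_i$ be the matrix of the quadratic form $h\mapsto\mathrm{Var}_p(h/p\mid y_i)$ on $\mathcal V_m$. The decomposition $f-p=Q_m(f-p)+(f-Q_mf)-p^>$ gives
$$
\sup_{f\in\mathcal G}\sum_iV_i(f)\le12\Big\{H^2\rho_n^2\Big\|\sum_i\Sigma_i\Big\|_{\rm op}+\frac{B^2}n+\sum_i\mathrm{Var}_p(p^>/p\mid y_i)\Big\}.
$$
The $\Sigma_i$ are independent and positive semidefinite, with $\|\Sigma_i\|_{\rm op}\le B^2(m+1)^2$. For such matrices, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that
$$
E\Big\|\sum_i\Sigma_i\Big\|_{\rm op}\le(e-1)\Big\|\sum_iE\Sigma_i\Big\|_{\rm op}+B^2(m+1)^2\log(m+1).
$$

Lemma 1 bounds $\|\sum_iE\Sigma_i\|_{\rm op}$ by $Cn\varepsilon(m)$, and it bounds the expectation of the term involving $p^>$ by $Cn\varepsilon(m)m^{-2s}$. Thus
$$
E_p\sup_{f\in\mathcal G}\sum_iV_i(f)\le C_{H,r}\{n\rho_n^2\varepsilon(m_n)+m_n^2\rho_n^2\log n+n^{-1}\}\to0 .
$$
By (3) and (A16), $\limsup_n\sup_p\Delta_n(p)\le4\delta$. Since $\delta$ is arbitrary, the posteriors merge. ■

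### A.4. Proof of Theorem 1

We apply Theorem 3 to $\Pi^*$, with $t_n=m_n=m=\lceil J\rceil$. Then $\rho_n$ is of order $J^{-s}$, and Condition (i) holds because $s>1$. The event $f>0$ has positive probability before conditioning, so $\Pi^*(k>rm)\le C2^{-rm}$. This gives Condition (iii).

For Condition (ii), work before conditioning. The event $\{k=m,\ s\le\alpha\le s+1/\log n\}$ has probability at least $c2^{-m}/\log n$. A standard normal variable $G$ satisfies $P(|G-\mu|\le x)\ge e^{-\mu^2/2}x/3$ for $0\le x\le1$. Hence, given such $k$ and $\alpha$, for each $j\le m$,
$$
P\big(|j^{-\alpha-1/2}G_j-p_j|\le m^{-s-1/2}\big)\ge\tfrac13(j/m)^{s+1/2}\exp(-Cmj^{2s}p_j^2).
$$
The product over $j\le m$ is at least $e^{-Cm}$, since $m!/m^m\ge e^{-m}$. On the intersection of these events, $\|f-p\|_2^2\le Cm^{-2s}$ and $\|f-p\|_\infty\le Cm^{1-s}$. In particular, $f\ge1/(2B)$ for large $n$. Condition (ii) follows.

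Thus $\Pi^*$ is rate-optimal, and (a) implies (b). The implications from (b) to (c) and from (c) to (d) are immediate. Theorem 2, with $\rho_n=J^{-s}$, gives both the implication from (d) to (a) and (4).

Now let the $N_i$ be random and independent of $\boldsymbol\theta$. If $\Lambda_n\to0$ in probability, choose $\delta_n\to0$ with $P(\Lambda_n>\delta_n)\to0$. The result just proved holds for every sequence of designs with $\Lambda_n\le\delta_n$, and hence uniformly over such designs. Conversely, neither the law of $p_\sigma$ nor the constant in (A15) depends on the design. Averaging (A15) over the $N_i$ shows that merging forces $E\min(1,\Lambda_n)\to0$. ■

### A.5. Proof of Theorem 4

*Upper bound.* Let $m=\lceil J\rceil$, and first suppose that $\varepsilon(m)\le c_*$. Split the units into two halves. For each half $G$, (A5) shows that $Q_m\mathcal M_G$ is invertible on $\mathcal V_m$, with inverse of norm at most 2. Apply this inverse to $\hat q_G$, and project the result in $L_2$ onto the closed convex set $\mathcal P_s$. By (A4) and (A5), the resulting estimator satisfies
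$$
E_p\|\hat p_G-p\|_2^2\le C(m/n+m^{-2s})\le CJ/n. \tag{A18}
$$

For $g\in\mathcal P_s$, bound the Kullback–Leibler divergence by the chi-squared divergence, and use $B^{-2}\le p/g\le B^2$. This gives
$$
E_pK\{p(\cdot\mid y_i),g(\cdot\mid y_i)\}\le C\mathcal E_i\{(p-g)/g\}.
$$
Write $p-g=Q_m(p-g)+p^>-g^>$. By Lemma 1, the sum of these bounds over $i$ is at most
$$
Cn\varepsilon(m)(\|p-g\|_2^2+m^{-2s}). \tag{A19}
$$

For every Markov kernel $\mathcal Q$ from $\mathbf y$ to $\boldsymbol\theta$,
$$
I(p;\boldsymbol\theta\mid\mathbf y)\le\sup_{p\in\mathcal P_s}E_pK\Big\{\prod_ip(\cdot\mid y_i),\ \mathcal Q(\cdot\mid\mathbf y)\Big\}.
$$
Take $\mathcal Q=\prod_i\hat p_{G(i)}(\cdot\mid y_i)$, where $G(i)$ is the half that does not contain $i$. Average this kernel over the auxiliary variables $X_i$, which by convexity can only reduce the divergence. Since $\hat p_{G(i)}$ is independent of $y_i$, (A18) and (A19) give the bound $CJ\varepsilon(m)\le C\Lambda_n$.

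If $\varepsilon(m)>c_*$, then $\Lambda_n\ge cJ$. Applied to $i$ direct observations, the same construction gives an estimator with Kullback–Leibler risk at most $Ci^{-2s/(2s+1)}$. Use these estimators as successive predictive densities, starting with the uniform density. The chain rule, as in Yang & Barron (1999), gives
$$
I(p;\boldsymbol\theta\mid\mathbf y)\le I(p;\boldsymbol\theta)\le C\sum_{i=1}^ni^{-2s/(2s+1)}\le CJ\le C\Lambda_n .
$$

*Lower bound.* Use the prior of Section A.2, with $p^0=1$, $\rho_n=J^{-s}$ and a fixed large $H\ge4\pi/v$. Then $d$ is of order $J$, and $H^2\le a^2n/d\le C$. Put
$$
\xi_k=E(\sigma_k\mid\boldsymbol\theta),\qquad\xi_k'=E(\sigma_k\mid\mathbf y,\ell).
$$
Both conditional laws of $\sigma$ are products over cells. Since $\ell$ is a function of $\boldsymbol\theta$, Pinsker's inequality gives
$$
I(\sigma;\boldsymbol\theta\mid\mathbf y)\ge I(\sigma;\boldsymbol\theta\mid\mathbf y,\ell)\ge\tfrac12\sum_kE(\xi_k-\xi_k')^2 .
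$$

Consider the event $n/(4d)\le n_k\le n/d$, whose probability tends to one. Comparison with the unbiased estimator $\sum_{i\in I_k}\zeta(\theta_i)/(avn_k)$ shows that $E\{(\xi_k-\sigma_k)^2\mid\ell\}\le1/(a^2v^2n_k)$. The variable $\xi_k$ is $\mathcal F$-measurable. On this event, (A8) and (A9) therefore give
$$
E\{(\xi_k-\xi_k')Z_k\mid\ell\}=\omega_kE\{\xi_k\psi(\sigma_k)\mid\ell\}\ge\omega_k\Big(1-\frac\pi{av\sqrt{n_k}}\Big)\ge\frac{\omega_k}2 .
$$
On the same event, $E(Z_k^2\mid\ell)\le C\omega_k$. The Cauchy–Schwarz inequality yields $E\{(\xi_k-\xi_k')^2\mid\ell\}\ge c\omega_k$. Since $E(\omega_k\mid n_k)=\varepsilon(d)$ there, summing over $k$ gives the lower bound $cd\,\varepsilon(d)\ge c\Lambda_n$. ■

### A.6. Proof of Theorem 5

Write $L=\log n$ and $q=\lceil J_\gamma\rceil$. We verify the conditions of Theorem 3 with $t_n=q^{2\gamma}L^2$ and $m_n=\lceil qL^3\rceil$. Since $\gamma\ge1/2$, we have $n\rho_n^2\le Cq^{2\gamma}L^3$. Condition (i) then follows from $s>1$.

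*Condition (iii).* The beta densities $\beta_l=\beta(\cdot;l,k+1-l)$ satisfy
$$
k^{-1}\sum_{l=1}^k\langle\beta_l,\phi_j\rangle^2=\langle\phi_j,\mathcal M_{k-1}\phi_j\rangle=\lambda_{j,k-1}.
$$
Every Bernstein density $f$ of order $k$ therefore has $|f_j|\le(k\lambda_{j,k-1})^{1/2}$. By (A1), for large $n$,
$$
\|f-Q_mf\|_\infty\le2k^2e^{-m^2/(2k)}\le1/n\qquad\text{if }k\le n\text{ and }m\ge L\sqrt k/2. \tag{A20}
$$
Given $z$, the tail bound on $\eta$ provides a constant $z'$ with $\sum_{k>z'q^2L^4}\eta(k)\le e^{-zt_n}$. Also, $z'q^2L^4\le n$ for large $n$. Thus (A20) gives Condition (iii) for any integer $r\ge\sqrt{z'}$.

*Condition (ii).* Let $k=4q^2$ and $g=\sum_{j=0}^qp_j\phi_j/\lambda_{j,k-1}$. By (A1), $0\le1/\lambda_{j,k-1}-1\le j^2/q^2$ for $j\le q$. Hence
$$
\|g-p\|_\infty\le R\Big\{\sum_{j\ge1}\min(1,j/q)^4(2j+1)j^{-2s}\Big\}^{1/2}\to0
$$
by dominated convergence. For large $n$, $g$ is a density, so $Q_qp=\mathcal M_{k-1}g$ is a Bernstein density of order $k$.

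Put $q'=\lceil qL\rceil$. By Carathéodory's theorem, some Bernstein density $f^*$ of order $k$ has the same coefficients as $Q_qp$ up to degree $q'$ and has at most $q'+1$ nonzero weights $W_l^*$. By (A20), $\|f^*-Q_qp\|_\infty\le1/n$. Each $\beta_l$ is bounded by $k$. Therefore, whenever $\sum_l|W_l-W_l^*|\le1/(nk)$, the corresponding density satisfies
$$
f\ge1/(2B),\qquad n\|f-p\|_2^2\le Cnq^{-2s}+C/n\le Ct_n .
$$

Represent the Dirichlet weights as normalized independent gamma variables, whose shapes lie in $[c/k,M]$. Put $\delta=n^{-3}$. For each $l$ with $W_l^*>0$, require the $l$th gamma variable to lie in $[W_l^*+\delta,W_l^*+2\delta]$. Require the sum of all the other variables to be at most $\delta$.

Each of these at most $q'+2$ independent events has probability at least $n^{-C}$. For the intervals, this follows by bounding the gamma density from below on $[\delta,2]$. For the sum, it follows because its shape is at most $M$. Together the events imply
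$$
\sum_l|W_l-W_l^*|\le(4q'+6)\delta\le1/(nk)
$$
for large $n$. The prior mass in Condition (ii) is thus at least $\eta(k)e^{-Cq'L}\ge e^{-Ct_n}$.

*Conclusion.* Theorem 3 gives the stated rate. It also gives merging, because
$$
n\rho_n^2\,\varepsilon(m_n)\le CJ_\gamma^{2\gamma}\varepsilon(J_\gamma)L^9 .
$$
The uniform convergence noted after the theorem follows from (A16) and (A17). For $\gamma=1/2$, apply Theorem 2(b) with the rate $J^{-s}L^{3/2}$. For this rate, $\kappa_n\ge\Lambda_nL^{-3-6/s}\ge\Lambda_nL^{-9}$, which proves the last assertion. ■

### A.7. Proof of Theorem 6

Define $X_i$, the resampling operators and $\mathcal E_i$ as in Section A.1, through conditional laws under the uniform mixing density. These operators are self-adjoint and Markov for any measurement model. Now set
$$
\mathcal Lh=-h'',\qquad\mathcal D(h)=\int(h')^2=\pi^2\sum_jj^2h_j^2 .
$$

By the Cauchy–Schwarz inequality on the interval between $\theta_i$ and $\hat\theta_i$,
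$$
\mathcal E_i(h)\le E_1\{h(\theta_i)-h(\hat\theta_i)\}^2\le\int_0^1h'(x)^2\int_0^1E_\theta\big[|\hat\theta_i-\theta|\,\mathbf 1\{|\hat\theta_i-\theta|\ge|x-\theta|\}\big]\,d\theta\,dx .
$$
By Condition (ii), the inner expectation is at most $C\min\{N_i^{-1/2},N_i^{-3/2}|x-\theta|^{-2}\}$. Its integral over $\theta$ is at most $C/(N_i+1)$. Thus (A2) holds up to a constant factor.

The bounds (A3) and (A4) hold for the cosine basis, and so (A5) follows as before. Lemma 1 follows from Bernstein's inequality for trigonometric polynomials.

In Step 2 of Section A.2, take $r=\max\{1,\lceil C_1N_i^{1/2}/d\rceil\}$ and replace sums over $y$ by integrals. Condition (i) shows that $o_\theta$ again has mass at least $1/2$, so (A7) holds. The proofs of Theorems 1, 2(a), 2(b), 3 and 4 use no other property of the binomial law or of the basis. ■
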